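# EXACT AND APPROXIMATE LIFTS BETWEEN CONES OF POSITIVE PSEUDOPOLYNOMIAL MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when a cone of real symmetric matrix polynomials nonnegative on the line, or its dual block Hankel cone, is a projected section of a finite product of other such cones. This happens exactly when two integers, the dimensions of the sets of extreme rays of the cone and of its dual, are both matched or exceeded by a single admissible factor, several copies of which may be used. If the criterion fails and both integers are at least two, every representation with accuracy $\varepsilon$ has size at least $c\,\varepsilon^{-\gamma}$, where $c,\gamma>0$ depend only on the represented cone and its normalization. A corresponding alternative holds for Hermitian pseudopolynomial matrices of positive degree and block size at least two, when the factors are admitted together with their duals. In particular, the block sizes form a strict hierarchy whatever the degrees, and this hierarchy persists under approximations of size polylogarithmic in $1/\varepsilon$.

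**Key words.** convex optimization, positive polynomials, Toeplitz matrices, Hankel matrices, extended formulations

**AMS subject classifications.** 14P10, 15B05, 52A27, 90C22

## 1. Introduction

This paper studies which convex constraints can be expressed by means of positive pseudopolynomial matrices. Genin, Hachez, Nesterov, and Van Dooren [8], extending the scalar results of Nesterov [14], parametrized the nonnegative $m\times m$ matrix polynomials of degree $2n$ by semidefinite matrices of order $m(n+1)$. The dual cone consists of block Hankel or block Toeplitz matrices. For a fixed number of linear constraints, they obtained Newton iterations whose cost is nearly linear in $n$.

The degree is thus a cheap resource, and one would like to know what it can buy. Can a large block size be traded for a high degree, if auxiliary variables and any number of cones are allowed? Can the semidefinite matrix be split into smaller ones? Can the primal cone be given the structure that makes the dual attractive?

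An answer restricted to exact reformulations would be of limited use. The second-order cone is not polyhedral, yet Ben-Tal and Nemirovski [2] approximate it within $\varepsilon$ by linear programs of size $O(\log(1/\varepsilon))$ in each fixed dimension.

For real symmetric coefficients, we classify the exact reformulations completely. We also show that, except when the represented cone is isomorphic to a scalar polynomial cone or its dual, the failure of exactness forces every approximation to have size at least a power of $1/\varepsilon$. The following are three consequences, and they hold for Hermitian coefficients as well.

- A semidefinite constraint of order $m+2$ cannot be expressed through cones of block size $m$, whatever their number and degrees. For instance, no system of scalar Toeplitz and scalar polynomial positivity constraints expresses a general $3\times3$ linear matrix inequality.
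- For $m\ge2$ and $n\ge1$, the matrix of order $m(n+1)$ in [8] cannot be replaced by semidefinite matrices of smaller order.
- For the same $m$ and $n$, the primal cone cannot be expressed through semidefinite block Hankel or block Toeplitz matrices of block size less than $m(n+1)-1$.

In each case, accuracy $\varepsilon$ requires size at least $c\,\varepsilon^{-\gamma}$. The second statement extends to the Gram matrices of sums of squares in two or more variables.

The closest earlier results concern exact representations. Fawzi [6] proved that the semidefinite cone of order three is not second-order cone representable; this is the exact form of the first statement for scalar quadratics. Averkov [1] determined the least order of the semidefinite blocks needed for sums of squares, and his method gives the exact form of the second statement for real blocks. Saunderson [15] extended these arguments to factors with short chains of faces. Such obstructions disappear when the degree is unbounded, because scalar polynomial cones already have arbitrarily long chains of faces. The lower bounds for approximate representations in [4, 7, 17] concern growing dimension. For a fixed cone of the present kind, we know of no published lower bound that is polynomial in $1/\varepsilon$ and allows auxiliary variables.

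In section 2, the cones are defined and the classification is stated. Section 3 constructs the exact representations.

In section 4, the criterion is shown to be necessary for exact representations, even over arbitrary semialgebraic cones.

Sections 5 to 7 contain the main argument. An approximate representation is first converted into an approximate sum of squares of structured terms. An estimate for the planar Radon transform then supplies pivots for a Gaussian elimination on each term. The elimination shows that the terms are too small near the zero set of the function they should add up to.

In section 8, the lower bound and the classification are deduced.

## 2. Cones, lifts, and types

**2.1. The cones.** Let $\mathcal K_{m,n}$ be the cone of real symmetric $m\times m$ matrix polynomials of degree at most $2n$ that are positive semidefinite on $\mathbb R$. Let $\mathcal K^{\rm H}_{m,n}$ be its analogue with Hermitian coefficients. For these cones and their duals, $m$ is called the *block size* and $m(n+1)$ the *order*. Note that $\mathcal K_{m,0}$ is the semidefinite cone $\mathcal S^m_+$.

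The Hermitian cones on the imaginary axis and the unit circle are linearly isomorphic to $\mathcal K^{\rm H}_{m,n}$. One substitutes $s=it$ in the first case. In the second, one substitutes $z=(t-i)/(t+i)$ and multiplies by $(1+t^2)^n$. It therefore suffices to treat the real line.

By [8, Theorem 4.2], the elements of $\mathcal K^{\rm H}_{m,n}$ are exactly the sums

$$P(t)=\sum_{k=1}^{m(n+1)}g_k(t)^*g_k(t),\qquad t\in\mathbb R,\tag{2.1}$$

where the $g_k$ are rows of $m$ polynomials of degree at most $n$. Taking the real part of the Gram matrix gives the same statement for $\mathcal K_{m,n}$ with real rows.

The dual cones consist of the semidefinite block Hankel matrices with symmetric or Hermitian blocks [8, section 6]. They are generated by the evaluations

$$\mathrm{ev}_{t,v}(P)=v^*P(t)v,\qquad \mathrm{ev}_{\infty,v}(P)=v^*P_{2n}v,\tag{2.2}$$

where $P_{2n}$ is the coefficient of $t^{2n}$. Indeed, the functionals $(1+t^2)^{-n}\mathrm{ev}_{t,v}$ with $|v|=1$, together with their limits $\mathrm{ev}_{\infty,v}$, form a compact subset of a hyperplane missing the origin. Their conic hull is therefore closed.

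**2.2. Lifts.** A convex cone is *proper* if it is closed, pointed, and has nonempty interior. For each proper cone $\mathcal K$ to be represented, fix a Euclidean norm and a compact base $\mathcal B=\{P\in\mathcal K:\langle \ell_0,P\rangle=1\}$, with $\ell_0$ in the interior of $\mathcal K^*$.

**Definition 2.1.** A convex set has a *lift* over a cone $\mathcal C$ if it equals $\pi(\mathcal C\cap L)$ for an affine subspace $L$ and an affine map $\pi$. An *$\varepsilon$-lift* of $\mathcal K$ is a lift of a set at Hausdorff distance at most $\varepsilon$ from $\mathcal B$. If $\mathcal C$ is a product of cones from section 2.1, the *size* of the lift is the sum of their orders.

Products are always finite and may contain repeated factors. No bound is imposed on the coefficients of $L$ and $\pi$. Lifts can be composed, and a lift of $\mathcal K$ gives an $\varepsilon$-lift of the same size for every $\varepsilon$.

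**Definition 2.2.** For a proper semialgebraic cone $\mathcal C$, let $e(\mathcal C)$ be the dimension of the set of unit vectors on its extreme rays. The *type* of $\mathcal C$ is the pair $(e(\mathcal C^*),e(\mathcal C))$. Types are compared entrywise.

One has

$$\operatorname{type}\mathcal K_{m,n}=\bigl(m,\;m(n+1)-1\bigr)\quad(n\ge1),\qquad \operatorname{type}\mathcal S^m_+=(m-1,\,m-1),\tag{2.3}$$

and duality exchanges the two entries. The upper bounds in (2.3) follow from (2.1) and (2.2). The lower bounds will follow from Theorem 4.1.

**2.3. The classification.** The main results can now be stated.

**Theorem 2.3.** *Let $\mathcal K$ be $\mathcal K_{m,n}$ or $\mathcal K_{m,n}^*$. Let $\mathcal F$ be a nonempty, possibly infinite, family of cones of the forms $\mathcal K_{\mu,\nu}$ and $\mathcal K^*_{\mu,\nu}$.*

(a) *$\mathcal K$ has a lift over a product of members of $\mathcal F$ if and only if $\operatorname{type}\mathcal C\ge\operatorname{type}\mathcal K$ for some $\mathcal C\in\mathcal F$.*

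(b) *Suppose that there is no such member and that both entries of $\operatorname{type}\mathcal K$ are at least two. Then the least size $N(\varepsilon)$ of an $\varepsilon$-lift of $\mathcal K$ over such a product satisfies*
$$c\,\varepsilon^{-\gamma}\le N(\varepsilon)\le c'\varepsilon^{-\dim\mathcal K},\qquad 0<\varepsilon\le1 .$$
*The positive constants $c,c',\gamma$ do not depend on $\varepsilon$, and $c,\gamma$ do not depend on $\mathcal F$.*

Some restriction is needed in (b), since $\mathcal S^2_+$ has type $(1,1)$ and has polyhedral $\varepsilon$-lifts of logarithmic size [2].

**Theorem 2.4.** *Let $m\ge2$ and $n\ge1$, and let $\mathcal K$ be $\mathcal K^{\rm H}_{m,n}$ or its dual. Let $\mathcal F$ consist of some cones $\mathcal K^{\rm H}_{\mu,\nu}$ together with their duals. If a member of $\mathcal F$ satisfies*

$$\mu\ge m,\qquad \mu(\nu+1)\ge m(n+1),\tag{2.4}$$

*then $\mathcal K$ has a lift over a single member of $\mathcal F$. Otherwise, for $0<\varepsilon\le1$, every $\varepsilon$-lift over a product of members has size at least $c\,\varepsilon^{-\gamma}$, with $c,\gamma>0$ independent of $\varepsilon$ and $\mathcal F$.*

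**2.4. Sums of squares.** The lower bounds will be proved for a larger class of cones. Let $V\subset\mathbb R[x_1,\dots,x_d]$ be a space of dimension $D+1$ containing all affine functions. Let $\Sigma(V)$ be the cone of sums of squares of elements of $V$, which is proper in its linear span.

By (2.1), the map $P\mapsto u^TP(t)u$ with $u=(1,u_2,\dots,u_m)^T$ identifies $\mathcal K_{m,n}$ with such a cone. The space $V$ is spanned by the monomials $t^iu_l$, where $0\le i\le n$ and $u_1=1$. The variable $t$ is omitted if $n=0$. The resulting pair $(d,D)$ is the right-hand side of (2.3).

For $d\ge 1$ and a basis $a=(a_0,\dots,a_D)$ of $V$, write

$$\hat a=(a_1,\dots,a_D),\qquad w(x,y)=a_0(x)+y\cdot\hat a(x),\qquad y\in\mathbb R^D.\tag{2.5}$$

Thus $w(x,y)^2$ is the pairing of $w(\cdot,y)^2\in\Sigma(V)$ with the evaluation at $x$, which belongs to $\Sigma(V)^*$. The basis is always chosen so that

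$$a_0=x_1,\quad a_1=1,\quad a_l=x_l\ \ (2\le l\le d),\qquad \sum_{i>d}\bigl(|a_i|+|\partial_1a_i|\bigr)\le\tfrac12\ \text{ on }[-1,1]^d.\tag{2.6}$$

## 3. Construction of exact lifts

The first construction trades degree for block size. It rests on a Sylvester map of full rank. Such maps are studied in [5]; an explicit one is given here.

**Lemma 3.1.** *If (2.4) holds, then $\mathcal K_{m,n}$ has a lift over $\mathcal K_{\mu,\nu}$, and $\mathcal K^*_{m,n}$ has a lift over $\mathcal K^*_{\mu,\nu}$. The same is true of the Hermitian cones.*

*Proof.* If $\nu\ge n$, the map $P\mapsto(1+t^2)^{\nu-n}P\oplus0$ identifies $\mathcal K_{m,n}$ with a section of $\mathcal K_{\mu,\nu}$. Its adjoint maps the generators (2.2) onto the generators (2.2), which gives the dual statement.

Let $\nu<n$. We construct a real $\mu\times m$ matrix $T(t)$ of degree at most $n-\nu$ such that $g\mapsto gT$ maps the rows of degree at most $\nu$ onto the rows of degree at most $n$. By (2.1), $P\mapsto T^*PT$ then maps $\mathcal K_{\mu,\nu}$ onto $\mathcal K_{m,n}$. Its adjoint identifies $\mathcal K^*_{m,n}$ with a section of $\mathcal K^*_{\mu,\nu}$.

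Let $e_1,\dots,e_m$ be the unit rows. Cut the list

$$e_1,\ te_1,\dots,t^ne_1,\ e_2,\ te_2,\dots,t^ne_m$$

into consecutive groups of length $\nu+1$, the last possibly shorter. There are at most $\mu$ groups. Assign a row of $T$ to each, and let the other rows be zero.

A group contained in one chain $e_l,\dots,t^ne_l$ receives a row $t^ie_l$, with $i\le n-\nu$, whose multiples by $1,\dots,t^\nu$ include the group. Its members then lie in the image.

A group meeting chains $l$ and $l+1$ receives the row $t^{n-\nu}e_l+e_{l+1}$. Each multiple $t^{n-\nu+s}e_l+t^se_{l+1}$, with $0\le s\le\nu$, contains exactly one member of the group, and every member occurs. Modulo the image, each member is therefore the negative of a monomial that lies in the other chain and outside the group. Repeating this replacement moves through the chains in one direction, so it ends in a group of the first kind. Hence every monomial lies in the image. ∎

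In the opposite direction, a positive degree saves one unit of block size for the real semidefinite cone.

**Lemma 3.2.** *The cone $\mathcal S^{\mu+1}_+$ has a lift over $\mathcal K_{\mu,1}$, and also over a product of $\mu+1$ copies of $\mathcal K^*_{\mu,1}$.*

*Proof.* Define $M(t)v=(v_1,tv_1,v_2,\dots,v_\mu)^T$. These vectors are dense in $\mathbb R^{\mu+1}$, so $Y\mapsto M^TYM$ identifies $\mathcal S^{\mu+1}_+$ with a section of $\mathcal K_{\mu,1}$. The adjoint maps $\mathcal K^*_{\mu,1}$ onto a subcone of $\mathcal S^{\mu+1}_+$ that contains $zz^T$ whenever $z_1\neq0$. The sum of $\mu+1$ copies of this subcone, with the coordinates permuted, is the whole cone. ∎

**Proposition 3.3.** *The condition in Theorem 2.3(a) is sufficient.*

*Proof.* Put $R=m(n+1)$. The cone $\mathcal K$ has a lift over $\mathcal S^R_+$, and the larger entry of its type is $R-1$. Let $\mathcal C$ have parameters $\mu,\nu$ and type at least that of $\mathcal K$.

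If $\nu=0$, then $\mu\ge R$ and the claim follows. If $\nu\ge1$ and $\mu\ge R-1$, it follows from Lemmas 3.2 and 3.1.

In the remaining case, the entry $\mu$ of $\operatorname{type}\mathcal C$ must face an entry of $\operatorname{type}\mathcal K$ smaller than $R-1$. Hence $n\ge1$, the two cones are both primal or both dual, and (2.4) holds. Lemma 3.1 applies. ∎

## 4. The obstruction to exact lifts

The next theorem needs no Hankel structure. It uses the correspondence between lifts and factorizations [9, 19]. The use of a generic point, where the factorization is smooth, follows Scheiderer [16]. Standard facts on semialgebraic sets are taken from [3].

**Theorem 4.1.** *Let $V$ be as in section 2.4, with $d\ge1$, and let $\mathcal C=\prod_j\mathcal C_j$ be a product of proper semialgebraic cones. If $\Sigma(V)$ has a lift over $\mathcal C$, then $\operatorname{type}\mathcal C_j\ge(d,D)$ for some $j$. If $\Sigma(V)^*$ has a lift over $\mathcal C$, then $\operatorname{type}\mathcal C_j^*\ge(d,D)$ for some $j$.*

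*Proof.* Let $\prod_j\mathcal G_j$ be the smallest face of $\mathcal C$ containing $\mathcal C\cap L$, and discard its zero factors. Regard each $\mathcal G_j$ as a proper cone in its span.

Clearly $e(\mathcal G_j)\le e(\mathcal C_j)$. Restrict the extreme vectors of $\mathcal C_j^*$ to the span of $\mathcal G_j$, normalize the nonzero restrictions, and take the closure. This gives a compact set of dimension at most $e(\mathcal C_j^*)$. Its conic hull is closed, because it lies in the pointed cone $\mathcal G_j^*$, and has dual $\mathcal G_j$. It therefore equals $\mathcal G_j^*$. Thus $\operatorname{type}\mathcal G_j\le\operatorname{type}\mathcal C_j$, and we may assume that $L$ meets the interior of $\mathcal C$.

By conic duality, every affine function on $L$ that is nonnegative on $\mathcal C\cap L$ has the form $\langle s,\cdot\rangle+\sigma$ with $s\in\mathcal C^*$ and $\sigma\ge0$. Apply this to the pairing described after (2.5), and decompose all vectors into extreme ones. Carathéodory's theorem and semialgebraic choice give a finite sum

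$$w(x,y)^2=\sum_k\langle f_k(x),g_k(y)\rangle\tag{4.1}$$

with nonnegative summands and semialgebraic maps $f_k,g_k$. Suppose that the conclusion fails. Then, for each $k$, either the directions of $f_k$ lie in a set of dimension less than $d$, or those of $g_k$ lie in a set of dimension less than $D$. This includes the scalar summand coming from $\sigma$.

Choose an open ball $U\subset\mathbb R^d$ on which each $f_k$ is analytic and vanishes either everywhere or nowhere. The vectors $a(x)$, $x\in U$, span $\mathbb R^{D+1}$, and $a(x),\partial_1a(x)$ are independent. Generic points $x^1,\dots,x^D\in U$ therefore satisfy

$$\det[\hat a(x^1),\dots,\hat a(x^D)]\ne0,\qquad \det[\partial_1a(x^l),a(x^1),\dots,a(x^D)]\ne0\quad\text{for all }l.$$

They determine a vector $y$ such that $w(\cdot,y)$ has $D$ regular zeros in $U$ with independent vectors $\hat a(x^l)$. This property of $y$ is open. Choose a ball $W$ of such vectors on which each $g_k$ is analytic and vanishes either everywhere or nowhere.

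Some summand $h=\langle f,g\rangle$ of (4.1) is not identically zero on $U\times W$. It vanishes wherever $w$ does.

Suppose that the directions of $g$ have dimension less than $D$. Choose $y\in W$ such that $h(\cdot,y)\not\equiv0$ and $g/|g|$ has constant rank near $y$. There is a curve $y(s)$ through $y$, with nonzero velocity, along which $g/|g|$ is constant. Hence $h(\cdot,y)$ vanishes on the zero sets of all the $w(\cdot,y(s))$. At one of the $D$ zeros just described, $\partial_sw(x^l,y(s))\ne0$. By the implicit function theorem, these zero sets cover a neighborhood of $x^l$. Thus $h(\cdot,y)\equiv0$ on $U$, a contradiction.

Suppose instead that the directions of $f$ have dimension less than $d$. The points $x\in U$ for which $w(x,\cdot)$ has a zero in $W$ form a nonempty open set. Choose in it a point with $h(x,\cdot)\not\equiv0$ through which passes a regular curve $x(s)$ with $f/|f|$ constant. By (2.6), the derivative of $a(x(s))$ is not a multiple of $a(x)$. So $\partial_sw(x(s),y)\ne0$ at some zero $y\in W$ of $w(x,\cdot)$. As before, $h(x,\cdot)$ vanishes on an open set, a contradiction. ∎

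Applying the theorem to the trivial lift of $\mathcal K_{m,n}$ proves (2.3). Together with Proposition 3.3, it proves Theorem 2.3(a). The case $\mathcal K=\mathbb R_+$, where $d=0$, is trivial in both statements.

The balls in this proof may be exponentially small in the size of the lift. Moreover, the proof applies when $d=1$, where logarithmic approximations can exist. A different argument is therefore needed for part (b).

## 5. Factorization of approximate lifts

A map is called *simple* if it is Borel measurable and takes finitely many values.

**Definition 5.1.** A *$y$-term of width $\mu$ and degree $\nu$* is a function

$$\theta(x,y)=F(x,t(y))\,v(y),$$

where $F(x,\cdot)$ is a row of $\mu$ complex polynomials of degree at most $\nu$, $t(y)\in\mathbb R$, and $v(y)\in\mathbb C^\mu$. The maps $x\mapsto F(x,\cdot)$, $t$, and $v$ are required to be simple. An *$x$-term* is defined by exchanging $x$ and $y$.

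A term of either kind is also a $y$-term of degree zero and width $\mu(\nu+1)$, as one sees by expanding in powers of $t$. Widths can always be increased by padding with zeros.

**Definition 5.2.** A real or Hermitian cone from section 2.1, with parameters $\mu,\nu$, is *deficient* for $(d,D)$ if at least one of the following holds:

- it is primal and $\mu<d$;
- it is dual and $\mu<D$;
- its order $\mu(\nu+1)$ is at most $D$.

By (2.3), a real cone is deficient exactly when its type is not at least $(d,D)$.

**Lemma 5.3.** *Let $d\ge2$. Let $\mathcal K$ be $\Sigma(V)$, or a cone $\mathcal K^{\rm H}_{m,n}$ whose real counterpart is $\Sigma(V)$. Let $\varepsilon>0$. Suppose that $\mathcal K$ has an $\varepsilon$-lift of size $N$ over deficient cones, or that $\mathcal K^*$ has one over duals of deficient cones. Then*

$$\Bigl|w^2-\sum_{k=1}^{M}|\theta_k|^2\Bigr|\le c_1\varepsilon\quad\text{on }[-1,1]^d\times[-1,1]^D,\qquad M\le3N^3,\tag{5.1}$$

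*where $c_1$ does not depend on $\varepsilon$ or on the lift, and each $\theta_k$ is*

(i) *a $y$-term of width $D-1$ and degree at most $N$, or*

(ii) *a $y$-term of width $D$ and degree zero, or*

(iii) *an $x$-term of width $d-1$ and degree at most $N$.*

*Proof.* Consider first a lift of $\mathcal K$. There are continuous maps $p$ into $\mathcal K$ and $\ell$ into $\mathcal K^*$ with $w(x,y)^2=\langle\ell(x),p(y)\rangle$. In the Hermitian case, one uses real rows and real evaluations. At the cost of an error $\varepsilon$, replace $p$ and $\ell$ by simple maps with values among the original ones.

Write each value of $p$ as $\lambda p_0$ with $p_0\in\mathcal B$, and choose $u_0\in\mathcal C\cap L$ with $|\pi(u_0)-p_0|\le2\varepsilon$. For each value of $\ell$, the affine function

$$\psi(u)=\langle\ell,\pi(u)\rangle+\varepsilon|\ell|$$

is nonnegative on $\mathcal C\cap L$.

On $L$, the function $\psi$ is a limit of functions $\langle s,\cdot\rangle+\sigma$ with $s\in\mathcal C^*$ and $\sigma\ge0$. Indeed, consider a linear functional that is nonnegative on all the latter functions. It is either a positive multiple of evaluation at a point of $\mathcal C\cap L$, or differentiation along a recession direction of that set. In both cases it is nonnegative on $\psi$, so the claim follows by separation.

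Choose $s,\sigma$ that approximate $\psi$ within $\varepsilon$ at the finitely many points $u_0$, and put $u=\lambda u_0$. Then

$$w(x,y)^2=\sigma(x)\lambda(y)+\sum_j\langle s_j(x),u_j(y)\rangle+O(\varepsilon),$$

where $u_j$ takes values in a deficient cone and $s_j$ in its dual. For a lift of $\mathcal K^*$, exchanging $p$ and $\ell$ leads to an expression of the same form.

In each pairing, one argument is a nonnegative matrix polynomial; decompose it by (2.1). The other argument is a limit of sums of evaluations with finite $t$. Only finitely many values occur, so these arguments can be replaced by such sums with total error $\varepsilon$. By Carathéodory's theorem, at most $(2\nu+1)\mu^2$ evaluations are needed in each sum.

Since $\mathrm{ev}_{t,v}(g^*g)=|g(t)v|^2$, the pairing becomes a sum of at most $2\mu^3(\nu+1)^3$ squared moduli of terms of width $\mu$ and degree $\nu$. These are $x$-terms if the deficient cone is primal and $y$-terms if it is dual. Definition 5.2 now gives (i)–(iii). Finally, $\sqrt{\sigma\lambda}$ is a term of kind (ii). ∎

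## 6. Two geometric estimates

In the remainder, $|A|$ denotes the Lebesgue measure of a set $A$ in the affine space under consideration.

**6.1. From strips to lines.** The first estimate says that a planar set which meets many thin strips must also meet the neighboring lines. Smoothing properties of averages over hyperplane sections have been used for related purposes by Klartag and Regev [12] and by Lafforgue and de la Salle [13]. The version needed here is uniform over a family of subsets defined by intervals.

**Lemma 6.1.** *Let $A$ be a Borel subset of a fixed disc in $\mathbb R^2$, let $t:A\to\mathbb R$ be simple, and let $0<H\le1$. There is a function $\Gamma\ge0$ on $S^1\times\mathbb R$ with $\int \Gamma\le cH^{1/6}$ such that*

$$\frac1h\operatorname{area}\{\zeta\in t^{-1}(I):h\le\zeta\cdot\omega-s\le2h\}\le\operatorname{length}\{\zeta\in t^{-1}(I):\zeta\cdot\omega=s\}+\Gamma(\omega,s)$$

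*for all $(\omega,s)$, all $0<h\le H/2$, and all intervals $I$. The constant $c$ depends only on the disc.*

*Proof.* For a Borel set $B\subset A$, let $R_B(\omega,s)$ be the length of $B\cap\{\zeta\cdot\omega=s\}$. Its Fourier transform in $s$ is the restriction of $\widehat{1_B}$ to the line $\mathbb R\omega$. Plancherel's theorem and polar coordinates give

$$\|R_B\|_2^2=c\int\frac{|\widehat{1_B}(\xi)|^2}{|\xi|}\,d\xi\le c'|B|^{3/2},\tag{6.1}$$

$$\|R_B(\cdot,\cdot+\sigma)-R_B\|_2^2=c\int\frac{|e^{i\sigma|\xi|}-1|^2}{|\xi|}\,|\widehat{1_B}(\xi)|^2\,d\xi\le c'\sigma|B|.\tag{6.2}$$

For (6.1), split the integral at $|\xi|=|B|^{-1/2}$ and use $|\widehat{1_B}|\le|B|$ on the inner part. For (6.2), use $|e^{iu}-1|^2\le2|u|$.

Fix $0<\sigma\le1$ and put $k=\lceil\sigma^{-2/3}\rceil$. Choose at most $k$ quantiles of $t$ so that each complementary open interval has a preimage of area at most $|A|/k$. These points and intervals divide $\mathbb R$ into at most $2k+1$ ordered cells. Let $A_j$ be the preimage of the first $j$ cells, and let the $B_j$ be the preimages of the open cells.

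Any interval $I$ consists of consecutive whole cells and parts of at most two open cells. Consequently $R_{t^{-1}(I)}(\omega,s+\sigma)-R_{t^{-1}(I)}(\omega,s)$ is at most

$$\Gamma_\sigma(\omega,s)=2\max_j|R_{A_j}(\omega,s+\sigma)-R_{A_j}(\omega,s)|+2\max_jR_{B_j}(\omega,s+\sigma).$$

By (6.1) and (6.2), $\|\Gamma_\sigma\|_2^2=O(k\sigma+k^{-1/2})=O(\sigma^{1/3})$. The support of $\Gamma_\sigma$ lies in a fixed bounded set, so $\|\Gamma_\sigma\|_1=O(\sigma^{1/6})$. Averaging over $\sigma\in[h,2h]$ proves the lemma with $\Gamma=2\int_0^H\Gamma_\sigma\,d\sigma/\sigma$. ∎

**6.2. Points in general position.** Assume that $d\ge2$. Let $X\subset\mathbb R^d$ and $Y\subset\mathbb R^D$ be compact boxes such that $\partial_1w\ge\frac12$ on $X\times Y$. The symbols $\partial_1,\partial_2$ always refer to $x_1,x_2$. Put

$$S_\delta=\{(x,y)\in X\times Y:\delta\le w(x,y)\le2\delta\}.$$

For fixed $y$, the section of $S_\delta$ has measure $O(\delta)$.

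Let $\mathbf x=(x^1,\dots,x^{D-1})$ be a tuple of points. Denote by $J_0(\mathbf x)$ the Gram determinant of $\hat a(x^1),\dots,\hat a(x^{D-1})$. For $1\le l\le D-1$, define the determinant of order $D+1$

$$J_l(y,\mathbf x)=\det\begin{bmatrix}w(x^l,y)&\partial_1w(x^l,y)&\partial_2w(x^l,y)&0\\ \hat a(x^l)&\partial_1\hat a(x^l)&\partial_2\hat a(x^l)&\bigl(\hat a(x^k)\bigr)_{k\ne l}\end{bmatrix}.$$

Finally, let $J=J_0J_1\cdots J_{D-1}$.

**Lemma 6.2.** *There are $c,\alpha>0$ such that, for $0<\delta\le\lambda\le1$,*

$$\bigl|\{(y,\mathbf x):(x^l,y)\in S_\delta\text{ for all }l,\ |J(y,\mathbf x)|\le\lambda\}\bigr|\le c\,\lambda^\alpha\delta^{D-1}.$$

*Proof.* Let $Z$ be the set of all real $(y,\mathbf x)$ with $w(x^l,y)=0$ and $\partial_1w(x^l,y)\ne0$ for every $l$. It is a manifold of dimension $r=D+(D-1)(d-1)$. We first show that $J$ does not vanish on any nonempty open subset of $Z$.

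Such a subset contains a point with generic $y$. The map $a$ embeds affine $d$-space in projective space, and $d\ge2$. By Bertini's theorem [11, Théorème 6.3], its general hyperplane section is reduced and irreducible. Thus $w(\cdot,y)$ is irreducible, and it also has the largest degree occurring in $V$.

An element of $V$ that vanishes on the real hypersurface $w(\cdot,y)=0$ near $x^l$ is therefore a constant multiple of $w(\cdot,y)$. No nontrivial combination of $a_1,\dots,a_D$ is such a multiple. Hence the values of $\hat a$ on each of these pieces of hypersurface span $\mathbb R^D$, and the $x^l$ can be moved within them so that $J_0\ne0$. Near the resulting point, the projection of $Z$ to $\mathbf x$ is open, because the equations for $y$ are linear and independent.

On $Z$, row operations give

$$J_l=\det\bigl[a(x^l),\partial_1a(x^l),\partial_2a(x^l),(a(x^k))_{k\ne l}\bigr].$$

This is a nonzero polynomial in $\mathbf x$: its first three columns are independent by (2.6), and the values of $a$ span $\mathbb R^{D+1}$. A further small motion therefore makes $J\neq0$, as claimed.

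It follows that the compact semialgebraic set $Z_0=Z\cap\{J=0\}\cap(Y\times X^{D-1})$ has dimension less than $r$. If it is empty, then so is the set in the lemma for small $\lambda$, and the bound is immediate. Otherwise, the Łojasiewicz inequality [3] places that set within distance $O(\lambda^\alpha)$ of $Z_0$, for some $\alpha>0$.

Project to $\mathbb R^r$ by deleting the first coordinate of each $x^l$. The image lies within $O(\lambda^\alpha)$ of a fixed bounded subset of an algebraic hypersurface, so it has measure $O(\lambda^\alpha)$ [18]. Since $\partial_1w\ge\frac12$, each fiber has measure at most $(2\delta)^{D-1}$. ∎

## 7. Elimination

The following proposition is the core of the lower bound. A narrow term that is very small on the zero set of $w$ is negligible on most of a neighboring slab.

**Proposition 7.1.** *Let $w,X,Y$ be as in section 6.2. There is an exponent $q$, depending only on these data, with the following property. Let $\Lambda\ge2$ and $0<\delta\le\Lambda^{-q}$. Let $\theta$ be a $y$-term on $X\times Y$, either of width $D-1$ and degree at most $\Lambda$, or of width $D$ and degree zero. Suppose that*

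$$|\theta|\le\Lambda\ \text{ everywhere},\qquad |\theta|\le\eta:=\delta^D\Lambda^{-q}\ \text{ where }w=0 .$$

*Then the set $E=\{(x,y)\in S_\delta:|\theta(x,y)|\ge\delta/\Lambda\}$ has measure less than $\delta/\Lambda$.*

*Proof.* Write $A\lesssim B$ if $A\le\Lambda^cB$ with $c$ depending only on $w,X,Y$. Finitely many such exponents occur below, and none depends on $q$. The exponent $q$ is chosen last, sufficiently large in terms of all of them.

Suppose that $|E|\ge\delta/\Lambda$, and let $E_y\subset X$ denote the sections of $E$.

*Step 1: Localization.* Jensen's inequality gives $\int_Y|E_y|^{D-1}dy\gtrsim\delta^{D-1}$. This integral is the measure of the set of $(y,\mathbf x)$ with all $x^l\in E_y$. By Lemma 6.2, there is $\lambda\gtrsim1$ such that $|J|>\lambda$ on at least half of that set.

Divide $Y\times X^{D-1}$ into $\lesssim1$ boxes on each of which $J$ varies by at most $\lambda/2$. One of them, $Y_0\times X_1\times\dots\times X_{D-1}$, satisfies

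$$|J|\gtrsim1\ \text{ throughout},\qquad\int_{Y_0}\prod_l|E_y\cap X_l|\,dy\gtrsim\delta^{D-1}.\tag{7.1}$$

Since $|E_y|=O(\delta)$, there is a Borel set $B_0\subset Y_0$ with

$$|B_0|\gtrsim1,\qquad |E_y\cap X_l|\gtrsim\delta\quad\text{for all }y\in B_0\text{ and all }l.\tag{7.2}$$

Points $x^l\in X_l$ will be selected successively. Put $L_0=\mathbb R^D$ and

$$L_l=\{y:w(x^1,y)=\dots=w(x^l,y)=0\}.$$

This space has dimension $D-l$ because $J_0\ne0$.

*Step 2: The elimination claim.* Let $1\le l\le D-1$, and suppose that $x^1,\dots,x^{l-1}$ have been selected. Let $A\subset Y_0\cap L_{l-1}$ be Borel. Let $\varphi=F(x,t(y))v(y)$ be a $y$-term on $X\times A$, of width $1\le\mu\le D$ and degree $\nu\lesssim1$. Assume that $|\varphi|\lesssim1$, that $|\varphi|\le\eta'$ where $w=0$, and that

$$\bigl|\{(x,y)\in S_\delta\cap(X_l\times A):|\varphi|\ge\delta/(4\Lambda)\}\bigr|\gtrsim\delta,\tag{7.3}$$

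the measure being taken in $\mathbb R^d\times L_{l-1}$.

We claim that there are a point $x^l\in X_l$, a Borel set $A'\subset A\cap L_l$ of measure $\gtrsim1$ in $L_l$, and a $y$-term $\varphi'$ of width $\mu-1$ and degree $2\nu$ such that

$$|\varphi-\varphi'|\lesssim\eta'/\delta\quad\text{on }X\times A'.\tag{7.4}$$

A term of width zero is understood to be zero. The claim is proved in Steps 3 to 5.

*Step 3: Admissible pivots.* Among the finitely many rows $F(x,\cdot)$, choose a basis $F^1,\dots,F^r$ of their span whose determinant, in fixed coordinates on that span, has maximal modulus. Then $r\le\mu(\nu+1)\lesssim1$. By Cramer's rule, every $F(x,\cdot)$ is a combination of these rows with coefficients of modulus at most one. With $G(t)=\sum_iF^i(t)^*F^i(t)$, it follows that

$$|F(x,t)u|^2\le r\,u^*G(t)u\quad(u\in\mathbb C^\mu),\qquad v(y)^*G(t(y))v(y)\le r\sup|\varphi|^2\lesssim1 .\tag{7.5}$$

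For $\beta>0$, define

$$T(x)=\{t\in\mathbb R:\ \beta^2G(t)-F(x,t)^*F(x,t)\not\succeq0\}.$$

By the second inequality in (7.5), one can choose $\beta\gtrsim\delta$ so that $|\varphi(x,y)|\ge\delta/(4\Lambda)$ implies $t(y)\in T(x)$.

Membership in $T(x)$ is decided by the signs of the principal minors. These are fewer than $2^D$ real polynomials in $t$, of degree at most $2D\nu$. Thus $T(x)$ is a disjoint union of $\lesssim1$ intervals. It is essential that this count does not depend on $\delta$.

*Step 4: Selection of the pivot.* For this step only, take arbitrary points $x^k\in X_k$ for $k>l$. Let $\Pi\subset\mathbb R^D$ be the plane orthogonal to the $D-2$ vectors $\hat a(x^k)$, $k\ne l$. Translates of $\Pi$ foliate $L_{l-1}$.

Consider a translate through a point of $A$, with orthonormal coordinates $\zeta$ centered at that point. On it,

$$w=b_0(x)+b(x)\cdot\zeta,\qquad b=(b_1,b_2).$$

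Let $W(x)$ be the $3\times3$ determinant formed by $(b_0,b_1,b_2)$ and its derivatives $\partial_1,\partial_2$. Let $\rho$ be the volume of the parallelepiped spanned by the $\hat a(x^k)$, $k\ne l$, with $\rho=1$ if $D=2$. Put $x$ in the $l$th position of $\mathbf x$. In an orthonormal basis adapted to $\Pi$, one finds

$$J_0=\rho^2|b(x)|^2,\qquad |J_l|=\rho\,|W(x)|.$$

The number $\rho$ and all factors of $J$ are bounded. Hence (7.1) gives $|b|\gtrsim1$ and $|W|\gtrsim1$ on $X_l$.

The line $w=0$ has parameters $\omega=b/|b|$ and $s=-b_0/|b|$. The condition $\delta\le w\le2\delta$ describes the strip of Lemma 6.1 with $h=\delta/|b|$. Apply that lemma to the part of $A$ in the translate, with $H=2\delta/\min_{X_l}|b|\lesssim\delta$, and sum over the intervals of $T(x)$. This gives

$$\delta^{-1}\operatorname{area}\{\zeta\in A:\delta\le w\le2\delta,\ t\in T(x)\}\lesssim\operatorname{length}\{\zeta\in A:w=0,\ t\in T(x)\}+\Gamma(\omega(x),s(x)).\tag{7.6}$$

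With the other coordinates of $x$ fixed, the map $(x_1,x_2)\mapsto(\omega,s)$ has Jacobian of modulus $|W|/|b|^3\gtrsim1$. The preimages of a point are nonsingular solutions of

$$b\cdot\omega^\perp=0,\qquad b_0+s\,b\cdot\omega=0 .$$

These equations have bounded degree, so Bézout's theorem bounds the number of preimages by a constant. A change of variables now yields

$$\int_{X_l}\Gamma(\omega(x),s(x))\,dx\lesssim\delta^{1/6}.$$

Integrate (7.6) over $x\in X_l$ and over the translates that meet $A$. By (7.3) and Step 3, the left side becomes $\gtrsim1$. The contribution of $\Gamma$ is $\lesssim\delta^{1/6}$, and can be absorbed when $q$ is large. Therefore, for some $x^l\in X_l$, the integral of the lengths over the translates is $\gtrsim1$.

Orthogonal projection along $\Pi$ is a contraction. This integral is thus at most the measure, in $L_l$, of

$$A''=\{y\in A\cap L_l:\ t(y)\in T(x^l)\}.$$

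Hence $|A''|\gtrsim1$.

*Step 5: Reduction of the width.* Write $f(t)=F(x^l,t)$. For each of the finitely many values of $t$ on $A''$, the definition of $T(x^l)$ provides a vector $u(t)$ with

$$f(t)u(t)=1,\qquad u(t)^*G(t)u(t)<\beta^{-2}.$$

For $y\in A''$, set

$$v'(y)=v(y)-\varphi(x^l,y)\,u(t(y)),\qquad\varphi'(x,y)=F(x,t(y))\,v'(y).$$

Since $w(x^l,y)=0$, one has $|\varphi(x^l,y)|\le\eta'$. The first inequality in (7.5) gives $|\varphi-\varphi'|\le\sqrt r\,\eta'/\beta$, which is (7.4).

Moreover, $f(t(y))v'(y)=0$ and $f(t(y))\ne0$. On a subset $A'$ of measure at least $|A''|/\mu$, the same entry of $f(t(y))$, say the last, is nonzero. On that subset, with $t=t(y)$,

$$\varphi'(x,y)=\sum_{i<\mu}\bigl(F_i(x,t)f_\mu(t)-F_\mu(x,t)f_i(t)\bigr)\frac{v'_i(y)}{f_\mu(t)} .$$

This is a $y$-term of width $\mu-1$ and degree $2\nu$. The claim is proved.

*Step 6: Iteration.* Starting from $\theta_0=\theta$ on $X\times B_0$, apply the claim repeatedly. After $l$ applications one has a set $B_l\subset B_0\cap L_l$ of measure $\gtrsim1$ and a term $\theta_l$, of width smaller by $l$, with

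$$|\theta-\theta_l|\lesssim\eta\,\delta^{-l}\quad\text{on }X\times B_l .\tag{7.7}$$

For $l\le D-1$ and large $q$, this error is less than $\delta/(2\Lambda)$. Hence, as long as $l\le D-2$, (7.2) supplies hypothesis (7.3) for the next application, and one may take $\eta'\lesssim\eta\,\delta^{-l}$.

If $\theta$ has width $D-1$, then $\theta_{D-1}=0$. Thus $|\theta|<\delta/\Lambda$ on $X\times B_{D-1}$, which contradicts (7.2).

If $\theta$ has width $D$ and degree zero, stop after $D-2$ applications. The degree is still zero, so

$$\theta_{D-2}=F_1(x)v_1(y)+F_2(x)v_2(y).$$

Its squared modulus is the sum of the squared moduli of the four functions

$$F_2v_1\Bigl(\operatorname{Re}\frac{F_1}{F_2}+\operatorname{Re}\frac{v_2}{v_1}\Bigr),\qquad F_2v_1\Bigl(\operatorname{Im}\frac{F_1}{F_2}+\operatorname{Im}\frac{v_2}{v_1}\Bigr),\qquad 1_{\{F_2=0\}}F_1v_1,\qquad 1_{\{v_1=0\}}F_2v_2,$$

the first two being set to zero where $F_2v_1=0$. Each is a $y$-term of width one and degree at most one, bounded in modulus by $|\theta_{D-2}|$.

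By (7.2) and (7.7), one of them, $\varphi$, satisfies (7.3) with $l=D-1$. It still does so if $A$ is taken to be the set of $y\in B_{D-2}$ with $\max_x|\varphi(x,y)|\ge\delta/(4\Lambda)$. A last application of the claim gives

$$|\varphi|\lesssim\eta\,\delta^{-(D-1)}=\delta\Lambda^{-q}$$

on $X\times A'$, for a nonempty $A'\subset A$. For large $q$, this contradicts the definition of $A$. ∎

## 8. The lower bound and its consequences

**Theorem 8.1.** *Let $V$ be as in section 2.4, with $d\ge2$. Let $\mathcal K$ be $\Sigma(V)$, or a cone $\mathcal K^{\rm H}_{m,n}$ whose real counterpart is $\Sigma(V)$. There are $c,\gamma>0$ such that, for $0<\varepsilon\le1$, every $\varepsilon$-lift of $\mathcal K$ over a product of cones deficient for $(d,D)$ has size at least $c\,\varepsilon^{-\gamma}$. The same holds for $\varepsilon$-lifts of $\mathcal K^*$ over duals of deficient cones.*

*Proof.* Take $X=[-1,1]^d$ and $Y=[-1,1]^D$. By (2.6), $\partial_1w\ge\frac12$ on $X\times Y$. Since the coefficient of $y_1$ in $w$ is one and $w(0,0)=0$, there is $c_0>0$ with $|S_\delta|\ge c_0\delta$ for all small $\delta$.

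Let $q\ge1$ be an exponent valid in Proposition 7.1 for two sets of data. The first is $w,X,Y$. The second is the space of affine functions of $d$ variables, with the boxes $[-1,1]^d$ and $[-2,2]^d$.

Given a lift of size $N$, put $\Lambda=c_2N^3$ and $\delta=\Lambda^{-q}$, where $c_2$ is a large constant. We show that

$$\sqrt{c_1\varepsilon}>\delta^D\Lambda^{-q}=\Lambda^{-q(D+1)},\tag{8.1}$$

which proves the theorem with $\gamma=1/(6q(D+1))$.

Suppose that (8.1) fails. Every term in (5.1) is then bounded by a constant, and by $\delta^D\Lambda^{-q}$ where $w=0$. On $S_\delta$, the sum of their squared moduli is at least $\delta^2/2$. Some term $\theta$ therefore satisfies

$$\bigl|\{(x,y)\in S_\delta:|\theta|\ge\delta/\sqrt{2M}\}\bigr|\ge c_0\delta/M .\tag{8.2}$$

If $\theta$ is of kind (i) or (ii), this contradicts Proposition 7.1 for large $c_2$.

Let $\theta$ be of kind (iii). By Fubini's theorem, fix $y_{d+1},\dots,y_D$ so that (8.2) holds in the remaining variables, up to a constant factor. Substitute

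$$\xi_1=x_1+\sum_{i>d}y_ia_i(x),\qquad \xi_l=x_l\quad(2\le l\le d).$$

By (2.6), this maps $X$ injectively into $[-2,2]^d$, with Jacobian at least $\frac12$. In the new variables,

$$w=y_1+\xi_1+\sum_{l=2}^d\xi_ly_l .$$

This is the function (2.5) for the space of affine functions of $(y_1,\dots,y_d)$, with $\xi$ in the role of $y$ and $d$ in the role of $D$. Extend $\theta$ by zero to the remaining values of $\xi$. With these roles, it is a $y$-term of width $d-1$. Since $\delta^D\le\delta^d$, Proposition 7.1 applies and again contradicts (8.2) for large $c_2$. ∎

*Proof of Theorem 2.3.* Part (a) was proved in section 4. In (b), every member of $\mathcal F$ is deficient if $\mathcal K$ is primal, and is the dual of a deficient cone if $\mathcal K$ is dual. Theorem 8.1 gives the lower bound.

For the upper bound, the convex hull of an $\varepsilon$-net of $\mathcal B$ has a lift over $O(\varepsilon^{-\dim\mathcal K})$ half-lines. A half-line is a section of any fixed member of $\mathcal F$. ∎

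*Proof of Theorem 2.4.* If (2.4) holds, apply Lemma 3.1. Otherwise, note that $d=m\ge2$ and $D=m(n+1)-1\ge m$. Every member of $\mathcal F$, primal or dual, is then deficient, and Theorem 8.1 applies. ∎

Specializing Definition 5.2 gives the statements announced in the introduction.

**Corollary 8.2.** *In each of the following cases there is no lift, and every $\varepsilon$-lift with $0<\varepsilon\le1$ has size at least $c\,\varepsilon^{-\gamma}$. The constants $c,\gamma>0$ depend only on the represented cone and its normalization. All matrix cones may be real or Hermitian.*

(a) *For $m\ge1$, the cone $\mathcal S_+^{m+2}$ or $\mathcal K_{m+1,1}$, over primal and dual cones of block size at most $m$ and arbitrary degrees.*

(b) *For $m\ge2$ and $n\ge1$, the cone $\mathcal K_{m,n}$ or its dual, over semidefinite cones of order less than $m(n+1)$.*

(c) *For $m\ge2$ and $n\ge1$, the cone $\mathcal K_{m,n}$, over the block Hankel or block Toeplitz cones of section 2.1 with block size less than $m(n+1)-1$ and arbitrary order.*

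(d) *For $d\ge2$ and $n\ge1$, the cone of sums of squares of real polynomials of degree at most $n$ in $d$ variables, over semidefinite cones of order less than $\binom{n+d}{d}$.*

For real cones, none of these thresholds can be raised. This follows from section 3 in cases (a) to (c), and from the Gram matrix representation in case (d).

## 9. Conclusion

Among cones of nonnegative real symmetric matrix polynomials and their duals, the type decides whether one cone can be expressed through others. Degree can be converted into block size, but no increase in degree lowers the block size of a cone of positive degree. When both entries of the type are at least two, there is either an exact lift or a cost polynomial in $1/\varepsilon$. The matrix extension in [8] therefore gives a strictly larger class of constraints at each block size, even if approximations of polylogarithmic size are accepted.

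These results concern lifts and do not bound the running time of arbitrary algorithms. The exponent $\gamma$ has not been made explicit or optimized. No approximation bound is claimed when the represented cone is scalar. For Hermitian coefficients, Lemma 3.2 is unavailable, and the borderline case in which the represented cone has order $\mu+1$ and the factors have block size $\mu$ is not decided here.
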